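\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,url}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbf{E}\,}
\newcommand{\boole}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\pmi}{pmi}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\begin{trivlist}\item[]\textbf{Proof:}}
{$\Box$\par\end{trivlist}}

\title{Counting in Words or in Letters:\\
Hilberg Exponents under the Normalized Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized transport turns a stationary ergodic process of words into a
stationary ergodic process of letters. We ask whether the two processes have
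the same Hilberg exponents, that is, the same power-law rates of mutual
information between adjacent blocks. We assume a finite alphabet of letters
and a finite mean word length $\mu$. For uniquely decodable codes, and for
self-avoiding codes with integrable coding radii in both directions, the
almost sure exponents coincide, and an almost sure law $An^\beta$ with
$\beta>0$ for words becomes the law $A(n/\mu)^\beta$ for letters. By contrast,
the upper expected exponents can differ. For every uniquely decodable code and
every non-degenerate distribution of single words, we determine all pairs of
these exponents that occur. The exponent for letters is never the smaller one,
and equality is forced if and only if the word length has all moments finite.
As an application, the upper expected exponents $\beta_Y$ of an ergodic binary
process and $\beta_X$ of its successive recurrence times fill exactly the
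region $\beta_X\le\beta_Y\le 1/(2-\beta_X)$.
\end{abstract}

\section{Introduction}

Cut a long English text in the middle and ask how much the left part tells
about the right part. According to Hilberg's hypothesis \cite{Hilberg,CF}, the
mutual information between two adjacent blocks of length $n$ grows like a
power $n^\beta$. A block of length $n$, however, may consist of $n$ words or
of $n$ letters. A stationary process of words and a code that spells them
define a stationary process of letters, by the operation that D\k{e}bowski
\cite{D24} calls the normalized transport. Do these two processes have the
same exponent $\beta$? If not, which exponent is larger, and by how much?

The question matters because the exponent is measured in different units. It
has been estimated for characters \cite{Takahira} and for tokens
\cite{L2M,Cagnetta}, and it enters a recent formula for the exponent of the
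neural scaling law \cite{Cagnetta}. The authors of \cite{L2M} remark in
passing that the scaling should be similar for symbols, tokens, and words. For
the leading term of the block entropy, such invariance is classical: the
entropy rate is divided by the mean word length \cite{Abramov,Timo,D24}.
Mutual information depends only on the sublinear term, about which this
formula says nothing.

The sublinear term has been compared in special cases. Fixed-length codes were
treated in \cite{D10}. A particular variable-length coding of Santa Fe
processes was treated in \cite{D12}, see also \cite[Chapters 10 and 11]{D21}.
In that example, word lengths are independent and have exponential tails. For
Markov sources, the influence of the unit on the finite-context loss was
studied in \cite{FRT}. We have not found the problem treated for arbitrary
ergodic processes, nor an example where spelling by a uniquely decodable code
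changes the exponent.

We work with stationary ergodic processes, a finite alphabet of letters, and a
finite mean word length. The answer turns out to depend on which of the
Hilberg exponents of \cite{D15} is meant. The random exponents, which describe
pointwise mutual information along a typical text, are preserved by all
uniquely decodable codes. They are also preserved by self-avoiding codes with
integrable coding radii in both directions. Finite moments of the radii of an
order less than one do not suffice.

Our main result concerns the upper expected exponents, $\beta_X$ for words and
$\beta_Y$ for letters. We fix any uniquely decodable code and any
non-degenerate distribution of single words, and we find the exact set of
attainable pairs $(\beta_X,\beta_Y)$. For instance, if word frequencies obey
Zipf's law and the word length has tail index $p>1$, this set is given by
\begin{align}
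  \label{Zipf}
  \frac{1}{1-\beta_X}\le\frac{1}{1-\beta_Y}\le\frac{1}{1-\beta_X}+\frac1p .
\end{align}
The gap comes from rare passages rich in long words, where a dependence spans
many letters but few words. For successive recurrence times, which correspond
to the unary code, we obtain a sharp bound that needs no moment assumption.

Section \ref{secPrelim} fixes the notation. Section \ref{secDict} introduces
dictionaries and their indices. In Section \ref{secMain}, we state and prove
the two main theorems. Section \ref{secRec} applies them to recurrence times,
and Section \ref{secLen} gives explicit criteria in terms of word lengths.
Section \ref{secOpen} lists open problems.

\section{Preliminaries}
\label{secPrelim}

Let $\XX$ be a countable alphabet of words and $\YY$ a finite alphabet of
letters. Logarithms are natural, $1/0:=\infty$, and $1/\infty:=0$. The shift
is denoted by $T$ and blocks by $x_j^k$. Throughout, $P_X$ is a stationary
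ergodic measure on a shift-invariant set $\Omega_X\subset\XX^\ZZ$, with
coordinates $X_i$ and expectation $\mathbf{E}$.

We consider measurable maps $g:\Omega_X\to\YY^\ZZ$ together with a measurable
quasi-period $L:\Omega_X\to\{1,2,\ldots\}$ such that $g(Tx)=T^{L(x)}g(x)$. Two
classes of such maps will occur.

\begin{definition}[self-avoiding code, \cite{D24}]
  Map $g$ is a self-avoiding code if it is injective and
  $T^jg(x)\notin g(\Omega_X)$ whenever $0<j<L(x)$.
\end{definition}

\begin{definition}[uniquely decodable code]
  A map $f$ from words to non-empty strings of letters is uniquely decodable
  if distinct finite strings of words have distinct spellings
  $f(x_1)\ldots f(x_k)$. We write $\ell(x):=|f(x)|$ for $x\in\XX$. The
  extension of $f$ is $g(x):=\ldots f(x_{-1})f(x_0);f(x_1)f(x_2)\ldots$, with
  quasi-period $L=\ell(X_1)$.
\end{definition}

Put $S_0:=0$ and $S_{k+1}-S_k:=L\circ T^k$ for $k\in\ZZ$. The $k$-th
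\emph{chunk} is the string at positions $S_{k-1}+1,\ldots,S_k$ of $g(x)$. We
always assume that $\mu:=\EE L<\infty$.

Words and letters can be placed on one probability space, the Kakutani tower
\cite{Kakutani}. It consists of pairs $(x,l)$ with $0\le l<L(x)$ and carries
the measure
\begin{align}
  Q(A\times\{l\}):=P_X(A\cap(L>l))/\mu .
\end{align}
Process $(Y_i)_{i\in\ZZ}:=T^lg(x)$ is stationary ergodic under $Q$, and its
law $P_Y$ is the \emph{normalized transport} of $P_X$. The law of the words
under $Q$ has density $L/\mu$ with respect to $P_X$, so it has the same null
sets.

For discrete random variables, the pointwise mutual information is
\[
  \pmi(A;B):=\log\frac{P(A,B)}{P(A)P(B)} .
\]
Its expectation is the mutual information $I(A;B)$. We will use the standard
inequality $|I(A;B|U)-I(A;B)|\le H(U)$.

\begin{definition}[Hilberg exponents, \cite{D15}]
  Let $J_X(n):=\pmi(X_{-n+1}^0;X_1^n)$ and $E_X(n):=I(X_{-n+1}^0;X_1^n)$, both
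  computed under $P_X$. With $\log^+u:=\log(1+\max\{u,0\})$, the random
  exponents and the upper expected exponent are
  \begin{gather*}
    \gamma_X^+:=\limsup_{n\to\infty}\frac{\log^+J_X(n)}{\log n},\qquad
    \gamma_X^-:=\liminf_{n\to\infty}\frac{\log^+J_X(n)}{\log n},\\
    \beta_X:=\limsup_{n\to\infty}\frac{\log^+E_X(n)}{\log n}.
  \end{gather*}
  The excess entropy is $\sup_nE_X(n)$.
\end{definition}

If $H(X_1)<\infty$ and $h_X$ is the entropy rate, we also put
\begin{align*}
  d_X(n)&:=H(X_1|X_{-n+1}^0)-h_X,\\
  D_X(n)&:=\sum_{i=0}^{n-1}d_X(i)=H(X_1^n)-nh_X=I(X_{-\infty}^0;X_1^n).
\end{align*}
The same notation applies to other stationary processes. The next fact is
known, cf.\ \cite{CF,D21}.

\begin{proposition}
  \label{propExp}
  If $H(X_1)<\infty$, then
  \[
    \beta_X=\limsup_{n\to\infty}\frac{\log^+D_X(n)}{\log n}
    =1-\sup\{a\in[0,1]:d_X(n)=O(n^{-a})\}.
  \]
\end{proposition}
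\begin{proof}
  We have $E_X(n)=2D_X(n)-D_X(2n)\le D_X(n)$. Since $D_X(n)=o(n)$, telescoping
  gives $D_X(n)=\sum_{k\ge0}2^{-k-1}E_X(2^kn)$. Moreover, $d_X$ is
  non-increasing, so $nd_X(n)\le D_X(n)$. Hence, for $0<a<1$, the bounds
  $E_X(n)=O(n^{1-a})$, $D_X(n)=O(n^{1-a})$, and $d_X(n)=O(n^{-a})$ are
  equivalent.
\end{proof}

\section{Dictionaries}
\label{secDict}

A frequency dictionary lists the spelling and the probability of each word,
and it ignores word order. We will see that these data determine how far apart
the expected exponents can be.

\begin{definition}[dictionary]
  A dictionary is a pair $(f,\pi)$, where $f$ is a uniquely decodable code,
  $|\XX|\ge2$, and $\pi$ is a strictly positive probability distribution on
  $\XX$ with $\mu=\sum_x\pi(x)\ell(x)<\infty$. We put $\iota(x):=-\log\pi(x)$
  and treat $\ell$ and $\iota$ as random variables under $\pi$. Their tail
  indices are
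  \[
    p:=\sup\{s:\EE\ell^s<\infty\},\qquad q:=\sup\{s:\EE\iota^s<\infty\}.
  \]
\end{definition}

The Kraft--McMillan inequality gives $\pi(\iota>\ell\log|\YY|+b)\le e^{-b}$.
Hence $H(\pi)<\infty$ and $1\le p\le q\le\infty$.

Spelling can add long memory in two ways. First, long words may be internally
redundant. This effect is present even for independent words.

\begin{definition}[internal exponent]
  The internal exponent $\beta_0$ of a dictionary is the exponent $\beta_Y$
  obtained for the IID measure $P_X=\pi^\ZZ$.
\end{definition}

Second, long words may stretch the dependences between other words. To measure
this effect, put
\begin{align}
  F(s):=\pi(\ell\ge s),\qquad
  \eta(u):=\int_0^\infty\min\{u,\pi(\iota>b)\}\,db .
\end{align}
Function $\eta$ is continuous, non-decreasing, and concave, with $\eta(0)=0$.
It equals $\sum_x\rho(x)\iota(x)$, where $\rho\le\pi$ is the measure of mass
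$\min\{u,1\}$ that sits on the rarest words. If $P_X$ has marginal $\pi$, then
for every event $A$,
\begin{align}
  \label{Eta}
  \EE[\iota(X_1)\mathbf{1}_A]\le\eta(P_X(A)).
\end{align}

\begin{definition}[stretching index]
  For $\beta\in[0,1)$, the stretching index $\kappa(\beta)$ is the supremum of
  all $c\ge0$ such that
  \begin{align}
    \label{Kappa}
    \sup_{1\le r\le t^{c/(1-\beta)}}\eta(rF(rt))=O(t^{-c})
    \quad\text{as }t\to\infty .
  \end{align}
  We define $\Phi:[0,1]\to[0,1]$ by $\Phi(1):=1$ and
  \begin{align}
    \frac{1}{1-\Phi(\beta)}=\frac{1}{1-\beta}+\frac{1}{\kappa(\beta)} .
  \end{align}
\end{definition}

The set of $c$ satisfying (\ref{Kappa}) is an interval containing $0$. To
interpret the condition, think of passages in which every $r$-th word has
length at least $rt$. They have at least $t$ letters per word, they can make
up a fraction at most $rF(rt)$ of all words, and so they can carry at most
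$\eta(rF(rt))$ of the entropy per word. In ordinary cases, the index is easy
to compute.

\begin{proposition}
  \label{propKappa}
  We have $p-1\le p(1-1/q)\le\kappa(\beta)\le p$.
\end{proposition}
\begin{proof}
  The first inequality follows from $q\ge p$. Let $p',q'\ge1$ be such that
  $\EE\ell^{p'}$ and $\EE\iota^{q'}$ are finite. Markov's inequality gives
  $rF(rt)\le t^{-p'}\EE\ell^{p'}$ for $r\ge1$, and H\"older's inequality gives
  $\eta(u)=O(u^{1-1/q'})$. So (\ref{Kappa}) holds for $c=p'(1-1/q')$.
  Conversely, $\eta(F(t))\ge F(t)\min_x\iota(x)$, where the minimum is
  positive. Thus (\ref{Kappa}) implies $F(t)=O(t^{-c})$ and hence $c\le p$.
\end{proof}

\begin{example}[Zipfian dictionary]
  Call a dictionary Zipfian if $\sum_x\pi(x)^s<\infty$ for some $s<1$. This
  holds if the word of rank $k$ has probability $O(k^{-a})$ with $a>1$. Then
  $\iota$ has an exponential moment, so $q=\infty$ and $\kappa\equiv p$.
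\end{example}

\begin{example}[unary dictionary]
  \label{exUnary}
  Let $\XX\subset\{1,2,\ldots\}$ and $f(x)=\mathbf{0}^{x-1}\mathbf{1}$.
  Separating the words $x\le e^{b/2}$ from the rest, we get
  $\pi(\iota>b)\le(1+\mu)e^{-b/2}$. So again $q=\infty$ and $\kappa\equiv p$.
\end{example}

\begin{example}[monkey dictionary]
  Let $\XX=\{\mathbf{0},\mathbf{1}\}^*$ and $f(x)=x\mathbf{2}$, and let words
  of equal length be equally likely. Then $\eta(F(t))\ge(t-1)F(t)\log2$, so
  (\ref{Kappa}) implies $c+1\le p$. Thus $\kappa\equiv p-1$.
\end{example}

\section{Hilberg exponents}
\label{secMain}

Our first theorem also covers spelling rules that depend on the context,
provided that they do not look too far.

\begin{definition}[local code]
  The coding radius of a countably valued function at a sequence $z$ is the
  least $r$ such that the function is almost surely constant on the cylinder
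  of $z_{-r}^r$, or $\infty$ if there is no such $r$. A self-avoiding code $g$
  is local for $P_X$ if the following two functions have integrable coding
  radii:
  \begin{enumerate}
  \item under $P_X$, the encoder, which maps $x$ to the first chunk of $g(x)$;
  \item under $P_Y$, the decoder, which maps $y=g(x)$ to the word $x_1$ and
    maps $y\notin g(\Omega_X)$ to a blank.
  \end{enumerate}
\end{definition}

\begin{theorem}
  \label{theoRandom}
  Let $P_X$ be stationary ergodic with $\mu<\infty$. Let $g$ be the extension
  of a uniquely decodable code or a self-avoiding code that is local for
  $P_X$. Then the following hold $Q$-almost surely.
  \begin{enumerate}
  \item For every $\epsilon\in(0,1)$ and all sufficiently large $k$ and $n$,
    \begin{align*}
      n\le(1-\epsilon)\mu k&\implies J_Y(n)\le J_X(k)+28\log(k+n),\\
      n\ge(1+\epsilon)\mu k&\implies J_X(k)\le J_Y(n)+28\log(k+n).
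    \end{align*}
  \item We have $\gamma_Y^+=\gamma_X^+$ and $\gamma_Y^-=\gamma_X^-$.
  \item For every $\beta>0$,
    \[
      \limsup_{n\to\infty}\frac{J_Y(n)}{n^\beta}
      =\frac{1}{\mu^\beta}\limsup_{k\to\infty}\frac{J_X(k)}{k^\beta},
    \]
    and the same is true for the lower limits.
  \end{enumerate}
\end{theorem}
The proof is in Section \ref{secProofRandom}. Expectations are sensitive to
rare passages, and for them the answer is different.

\begin{theorem}
  \label{theoExpected}
  Let $(f,\pi)$ be a dictionary and let $g$ be the extension of $f$.
  \begin{enumerate}
  \item Every stationary ergodic $P_X$ with marginal $\pi$ satisfies
    \begin{align}
      \label{Region}
      \max\{\beta_X,\beta_0\}\le\beta_Y\le\max\{\Phi(\beta_X),\beta_0\}.
    \end{align}
  \item Every pair $(\beta_X,\beta_Y)\in[0,1]^2$ that satisfies (\ref{Region})
    is attained by a stationary mixing $P_X$ with marginal $\pi$. If
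    $\beta_X=0$, then $P_X$ can be chosen with finite excess entropy.
  \end{enumerate}
\end{theorem}
The proof is in Section \ref{secProofExpected}.

The closest precedents are the following. For a fixed-length injection $f$ and
a finite $\XX$, the entropies $H(X_1^n)$ and $H(Y_1^{\mu n})$ differ by a
bounded amount \cite[Section 6]{D10}. For Santa Fe processes with slowly
changing facts and one comma-separated code, $E_X(n)\sim An^\beta$ and
$E_Y(n)\sim A(n/\mu)^\beta$ \cite[Propositions 3 and 5]{D12}. Theorem
\ref{theoRandom}(iii) shows that the factor $\mu^{-\beta}$ found there is a
general rule for pointwise information. Theorem \ref{theoExpected} shows that,
in expectation, even the exponent need not survive.

\subsection{Proof of Theorem \ref{theoRandom}}
\label{secProofRandom}

\subsubsection{Pointwise data processing}

The next statement is an elementary counterpart of the data processing
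inequality for algorithmic information, which was applied to Hilberg exponents
in \cite[Lemma 2]{D15}. It is proved in the manner of Barron's inequality
\cite{Barron}.

\begin{proposition}
  \label{propDPI}
  Let $A,B,A',B',\sigma$ be discrete random variables, where $\sigma$ takes at
  most $M$ values, one of which is denoted by $*$. Suppose that on the event
  $\sigma\ne*$, variable $A'$ is a function of $(A,\sigma)$ and $B'$ is a
  function of $(B,\sigma)$. Then for $r>0$,
  \[
    P\bigl(\sigma\ne*,\ \pmi(A';B')>\pmi(A;B)+5r+4\log M\bigr)\le5e^{-r}.
  \]
\end{proposition}
\begin{proof}
  Let $\pmi(\cdot\,;\cdot|\sigma)$ be computed under $P(\cdot|\sigma)$ and put
  $\Delta:=\pmi(A';B'|\sigma)-\pmi(A;B|\sigma)$. Fix $s\ne*$ and let $a',b'$
  denote the images of $a,b$. The conditional expectation of $e^\Delta$ given
  $\sigma=s$ is at most
  \[
    \sum_{a,b}P(a|s)P(b|s)\frac{P(a',b'|s)}{P(a'|s)P(b'|s)}=1 .
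  \]
  Hence $P(\sigma\ne*,\Delta>r)\le e^{-r}$. Next, the identity
  \[
    \pmi(A;B|\sigma)-\pmi(A;B)
    =\log\frac{P(\sigma|A,B)P(\sigma)}{P(\sigma|A)P(\sigma|B)}
  \]
  and its version for $A',B'$ give
  \[
    \pmi(A';B')-\pmi(A;B)\le\Delta
    -\log\bigl[P(\sigma|A)P(\sigma|B)P(\sigma|A',B')P(\sigma)\bigr].
  \]
  Each of the four factors is smaller than $e^{-r}/M$ with probability at most
  $e^{-r}$.
\end{proof}

\subsubsection{Matching the blocks}

It suffices to prove claim (i) for a fixed rational $\epsilon$. We will find a
countably valued variable $\Sigma$, not depending on $k$ and $n$, and
deterministic rules such that, $Q$-almost surely, for all large $k$ and $n$:
\begin{itemize}
\item[(A)] if $n\le(1-\epsilon)\mu k$, the rules recover $Y_{-n+1}^0$ from
  $(X_{-k+1}^0,\Sigma)$ and $Y_1^n$ from $(X_1^k,\Sigma)$;
\item[(B)] if $n\ge(1+\epsilon)\mu k$, then $|S_{\pm k}|\le n$ and the rules
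  recover $X_{-k+1}^0$ from $(Y_{-n+1}^0,\Sigma,S_{-k})$ and $X_1^k$ from
  $(Y_1^n,\Sigma,S_k)$.
\end{itemize}
By the Birkhoff theorem, $S_{\pm k}/k\to\pm\mu$. So in case (A), the letters
$Y_{-n+1}^n$ eventually lie in chunks whose indices have modulus at most
$(1-\epsilon/2)k$. In case (B), the chunks of $X_{-k+1}^k$ eventually occupy
positions of modulus at most $n/(1+\epsilon/2)$.

For a code extension, take $\Sigma:=(l,X_1)$. Then (A) is immediate. In (B),
the side information locates the spellings of $X_{-k+1}^0$ and $X_2^k$, and
unique decodability does the rest.

For a local code, we use an observation familiar from the theory of finitary
isomorphisms \cite{Parry,Krieger}. By integrability and the Borel--Cantelli
lemma, the coding radii of the encoder and of the decoder, applied at position
$j$, are almost surely $o(|j|)$. Let $j_0\ge0$ be the least number such that
both radii are smaller than $|j|$ for $|j|>j_0$. Let $\Sigma$ consist of $l$,
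$X_1$, $j_0$, and the outputs of both functions at the positions $|j|\le j_0$.
Every other output is determined by a window that lies on one side of the
origin. For large $k$ and $n$, the windows that we need fit into the given
blocks, thanks to the margins found above. The outputs of the encoder are the
chunks, which proves (A). Since $g$ is self-avoiding, the non-blank outputs of
the decoder are exactly the consecutive words, which proves (B).

Now apply Proposition \ref{propDPI} under $Q$. Take $\sigma=\Sigma$ in case
(A) and $\sigma=(\Sigma,S_{-k},S_k)$ in case (B). Replace $\sigma$ by $*$ if
the respective assertion fails, or if $\Sigma$ is not among the first $k+n$
values in a fixed enumeration. We may take $M=(k+n)^3$ and $r=3\log(k+n)$.
Since $\sum_{k,n}(k+n)^{-3}<\infty$, the Borel--Cantelli lemma yields claim
(i) with the constant $27$, but with $J_X(k)$ computed under $Q$ rather than
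$P_X$.

This change of measure is harmless. If $A_k$ stands for $X_{-k+1}^0$, $X_1^k$,
or $X_{-k+1}^k$, then $Q(A_k)/P_X(A_k)=\EE[L|A_k]/\mu$. This martingale is at
least $1/\mu$ and converges almost surely to a finite limit. Hence the two
versions of $J_X(k)$ differ by $O(1)$, and claim (i) follows.

Finally, apply claim (i) with the extreme admissible $k$ for each $n$, and
with the extreme admissible $n$ for each $k$. This gives claim (ii). Letting
$\epsilon\to0$ gives claim (iii). $\Box$

\subsubsection{A non-local code}

The integrability of the coding radii cannot be weakened to the finiteness of
a moment of any fixed order less than one.

\begin{example}[code that creates Hilberg's law]
  Fix $\beta\in(0,1)$. Let $X_i=(K_i,B_i)$, where all components are
  independent, $P_X(K_i=k)\propto k^{\beta-2}$ for $k\ge1$, and $B_i$ are fair
  bits. Let the $i$-th chunk be $b(K_i)B_iB_{i-K_i}\mathbf{2}$, where $b(k)$
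  is the binary expansion of $k$. This code is self-avoiding. The radius of
  the decoder is integrable, and the radius of the encoder has finite moments
  of all orders less than $1-\beta$. Yet $\gamma_X^+=0$ and
  $\gamma_Y^-\ge\beta$.
\end{example}

Only the last inequality needs a proof. The letters spell the triples
$X'_i:=(K_i,B_i,B_{i-K_i})$ by a uniquely decodable code, so
$\gamma_Y^-=\gamma_{X'}^-$ by Theorem \ref{theoRandom}. Now $J_{X'}(n)/\log2$
is the number of bits $B_j$ revealed by both blocks. It is at least the number
$N_n$ of positions in $(-n,0]$ that have the form $i-K_i$ with $1\le i\le n$.
For some $c>0$,
\[
  \EE N_n\ge(1-e^{-1})\sum_{j=0}^{n-1}P_X(j<K_1\le j+n)\ge cn^\beta .
\]
The indicators that make up $N_n$ are negatively correlated, so the variance
of $N_n$ is at most its mean. Chebyshev's inequality along powers of two and
the monotonicity of $N_n$ give $\liminf_nN_n/n^\beta>0$ almost surely.

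\subsection{Proof of Theorem \ref{theoExpected}}
\label{secProofExpected}

In this subsection, the dictionary $(f,\pi)$ is fixed. Information measures
that involve only words refer to $P_X$, and all others refer to $Q$.

\subsubsection{Marked letters}

Let $Z_i$ be the letter $Y_i$ with a mark attached if it is the last letter of
a word. Process $(Z_i)_{i\in\ZZ}$ is stationary under $Q$. By unique
decodability, $Z_1^n$ is determined by $Y_1^n$ together with the first and the
last marked position. Hence $0\le H(Z_1^n)-H(Y_1^n)\le2\log(n+1)$, so
$\beta_Z=\beta_Y$ by Proposition \ref{propExp}.

Let $V_i$ be the part of the current word that precedes position $i$. Thus
$V_1$ consists of the first $l$ letters of $f(X_1)$. Let $\Theta$ be a random
variable that does not depend on $l$. Then
\[
  Q(V_1=v,\Theta\in A)
  =P_X(v\text{ is a proper prefix of }f(X_1),\ \Theta\in A)/\mu .
\]
Adding the condition $Z_1=z$ on the left amounts to requiring that $vz$ be a
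prefix of the marked spelling of $X_1$ on the right. So the conditional
probabilities of the consecutive letters of a word telescope:
\begin{align}
  \label{Telescope}
  \sum_{l=0}^{L-1}-\log Q(Z_1|V_1,\Theta)=-\log P_X(X_1|\Theta).
\end{align}
In particular, $\mu H(Z_1|V_1,\Theta)=H(X_1|\Theta)$. The choice
$\Theta=X_{-\infty}^0$ gives the familiar formula $\mu h_Z=h_X$.

Define $d_0(n):=I(Z_1;V_1|Z_{-n+1}^0)$ and $D_0(n):=\sum_{i=0}^{n-1}d_0(i)$.
Then
\begin{align}
  \label{Split}
  d_Z(n)-d_0(n)=H(Z_1|V_1,Z_{-n+1}^0)-h_Z .
\end{align}
If $Z_{-n+1}^0$ contains a mark, it determines $V_1$. Otherwise it is a suffix
of $V_1$. So $d_0(n)$ depends only on the law of $(V_1,Z_1)$, and hence only
on the dictionary. For IID words, $H(Z_1|V_1)=H(\pi)/\mu=h_Z$, so
(\ref{Split}) vanishes. Therefore $d_0$ and $D_0$ are the functions $d_Z$ and
$D_Z$ of the IID case, and they have exponent $\beta_0$.

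Let $\tilde Z_n$ be the block $Z_1^n$ cut after its first mark, if there is
one. Up to that mark, $V_i=V_1Z_1^{i-1}$, and afterwards $V_i$ is a function
of $Z_1^{i-1}$. Hence the chain rule gives, for any variable $U$,
\begin{align}
  \label{FirstWord}
  \sum_{i=1}^nI(Z_i;V_i|Z_1^{i-1},U)=I(V_1;\tilde Z_n|U).
\end{align}
For a constant $U$, this reads
\begin{align}
  \label{Internal}
  D_0(n)=I(V_1;\tilde Z_n).
\end{align}

\subsubsection{The inequalities}

The following bound compares contexts of $n$ letters and contexts of $k$
words. For Markov sources, related ideas appear in \cite{FRT}: a decomposition
of the loss for fixed-length codes, and a transfer of predictors controlled by
the number of letters that a token window spans.

\begin{proposition}
  \label{propSandwich}
  For all $n,k\ge1$,
  \[
    d_X(n)\le\mu\,[d_Z(n)-d_0(n)]\le d_X(k-1)+\eta(P_X(S_k>n)).
  \]
\end{proposition}
\begin{proof}
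  Pair $(V_1,Z_{-n+1}^0)$ is a function of $(V_1,X_{-n+1}^0)$. So the left
  inequality follows from (\ref{Telescope}) and (\ref{Split}).

  Let $G$ be the event that $Z_{-n+1}^0$ contains at least $k$ marks. On $G$,
  this block determines $X_{-k+2}^0$. Given $(V_1,Z_{-n+1}^0)$, we may
  therefore predict $Z_1$ by $Q(\cdot|V_1,X_{-k+2}^0)$ on $G$ and by
  $Q(\cdot|V_1)$ off $G$. The expected logarithmic loss of this predictor
  bounds $H(Z_1|V_1,Z_{-n+1}^0)$ from above. The complement of $G$ is
  contained in the event $A:=(\sum_{i=-k+2}^1\ell(X_i)>n)$, which does not
  depend on $l$. Losses are non-negative, so (\ref{Telescope}) yields
  \[
    \mu H(Z_1|V_1,Z_{-n+1}^0)
    \le H(X_1|X_{-k+2}^0)+\EE[\iota(X_1)\mathbf{1}_A].
  \]
  It remains to use (\ref{Eta}), (\ref{Split}), and $P_X(A)=P_X(S_k>n)$.
\end{proof}

The left inequality gives $d_Z\ge d_0$ and $\mu d_Z\ge d_X$. By Proposition
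\ref{propExp}, this is the lower bound in (\ref{Region}).

For the upper bound, let $t\ge1$. If $S_k>2kt$, then the words of length at
least $t$ among $X_1^k$ have total length above $kt$. In that case,
\[
  \sum_{i=1}^k\min\{\ell(X_i)/t,k\}\,\boole{\ell(X_i)\ge t}\ge k .
\]
Markov's inequality thus gives
\[
  P_X(S_k>2kt)\le F(t)+\int_1^kF(rt)\,dr
  \le(1+\log k)\sup_{1\le r\le k}rF(rt).
\]
By concavity, $\eta(au)\le a\eta(u)$ for $a\ge1$. Hence
\begin{align}
  \label{Tail}
  \eta(P_X(S_k>2kt))\le(1+\log k)\sup_{1\le r\le k}\eta(rF(rt)).
\end{align}
We may assume that $\alpha:=1-\beta_X>0$ and $\kappa(\beta_X)>0$, since
otherwise $\Phi(\beta_X)=1$. Take $0<c<\kappa(\beta_X)$ and put
$t:=(n/2)^{\alpha/(\alpha+c)}$ and $k:=\lfloor t^{c/\alpha}\rfloor$. Then
$2kt\le n$. Propositions \ref{propExp} and \ref{propSandwich}, together with
(\ref{Kappa}) and (\ref{Tail}), give
\[
  d_Z(n)-d_0(n)\le t^{-c+o(1)}=n^{-\alpha c/(\alpha+c)+o(1)} .
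\]
As $c\uparrow\kappa(\beta_X)$, the number $\alpha c/(\alpha+c)$ tends to
$1-\Phi(\beta_X)$. This proves claim (i).

\subsubsection{Echo processes}

For claim (ii), we concatenate independent blocks, some of which repeat a
random string. Heavy-tailed repetitions of this kind are a known source of
infinite excess entropy \cite{TC,D14}. Here we have to control two exponents
at once while keeping the marginal distribution exactly equal to $\pi$.

Fix two distinct words $x',x''$ with $\ell(x')\le\ell(x'')$ and put
\[
  \Lambda:=\max\{2,\ell(x'')/\ell(x')\},\qquad
  \theta:=\min\{\pi(x'),\pi(x'')\}/4 .
\]
A \emph{coin} is a word drawn uniformly from $\{x',x''\}$. A \emph{pattern}
$\xi$ is a random string of a fixed number of independent words, such that the
possible lengths of each single entry differ by a factor at most $\Lambda$. We
write $m(\xi)$ for its number of words, $N(\xi)$ for its largest possible
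number of letters, and $\nu_\xi(x)$ for the expected number of occurrences of
word $x$ in it.

\begin{proposition}
  \label{propEcho}
  For $j\ge1$, let $\xi_j$ be patterns with $m_j:=m(\xi_j)$ and
  $N_j:=N(\xi_j)$. Let weights $w_j>0$ satisfy
  \begin{align}
    \label{Budget}
    3w_j\nu_{\xi_j}\le\epsilon_j\pi,\qquad
    \epsilon_j:=2^{-j-1}/\log(3N_j).
  \end{align}
  Put $e_j:=w_jH(\xi_j)$. There are a stationary mixing $P_X$ with marginal
  $\pi$ and a constant $C$ such that, for all $j$ and $n$,
  \begin{align*}
    D_X(2m_j)&\ge e_jm_j/C-C,&
    D_X(n)&\le C+C\sum_ie_i\min\{n,m_i\},\\
    D_Z(2N_j)&\ge e_jN_j/C-C,&
    D_Z(n)&\le D_0(n)+C+C\sum_ie_i\min\{n,N_i\}.
  \end{align*}
\end{proposition}
\begin{proof}
  Put $w_0:=1-\sum_{j\ge1}3w_jm_j\ge1/2$. A block of type $0$ is a single word
  with distribution $(\pi-\sum_{j\ge1}3w_j\nu_{\xi_j})/w_0$. A block of type
  $j\ge1$ consists of three identical copies of one realization of $\xi_j$.
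  Concatenate independent blocks, choosing type $j\ge0$ with probability
  proportional to $w_j$, and take the stationary version of the resulting word
  process. Word $X_1$ is then the $a$-th word of a block of type $j$ with
  probability $w_j$ for each possible $a$, so its law is $\pi$. The type and
  content of the current block, together with the position in it, form an
  irreducible positive recurrent Markov chain. It is aperiodic because blocks
  of type $0$ have one word. Hence $P_X$ is mixing.

  Build the tower $Q$ over this chain. Write $U_i=(j,a)$ if letter $i$ lies in
  the $a$-th word of a block of type $j$. By (\ref{Budget}), type $j\ge1$ has
  $Q$-probability at most $\epsilon_j$. Since $\epsilon_j\le2^{-j}$ and
  $\sum_j\epsilon_j\log(3m_j)<\infty$, we have $H(U_1)<\infty$.

  \emph{Lower bound.} Suppose that $U_1=(j,a)$ with $m_j<a\le2m_j$. Then the
  realization of $\xi_j$ can be read both from $Z_{-\infty}^0$ and from
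  $Z_1^{2N_j}$. Its conditional law is the law of $\xi_j$ reweighted by the
  length of one entry. The density is at least $1/\Lambda$, so by concavity
  the entropy is at least $H(\xi_j)/\Lambda$. These values of $U_1$ have total
  probability at least $w_jN_j/(\Lambda\mu)$. Thus
  \[
    D_Z(2N_j)\ge I(Z_{-\infty}^0;Z_1^{2N_j}|U_1)-H(U_1)
    \ge\frac{e_jN_j}{\Lambda^2\mu}-H(U_1).
  \]

  \emph{Upper bound.} Variable $V_i$ is a function of $Z_{-\infty}^{i-1}$. By
  the chain rule, (\ref{FirstWord}), and (\ref{Internal}),
  \begin{align*}
    D_Z(n)&\le H(U_1)+\sum_{i=1}^nI(Z_i;Z_{-\infty}^0|Z_1^{i-1},U_1)\\
    &=H(U_1)+I(V_1;\tilde Z_n|U_1)+\sum_{i=1}^n\delta_i
    \le2H(U_1)+D_0(n)+\sum_{i=1}^n\delta_i,
  \end{align*}
  where $\delta_i:=I(Z_i;Z_{-\infty}^0|V_i,Z_1^{i-1},U_1)$. The conditioning
  variables tell which of the following three cases holds.
  \begin{itemize}
  \item Letter $i$ lies in a later block than letter $1$. Later blocks are
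    independent of the past, so the contribution to $\delta_i$ is zero.
  \item Both letters lie in one block of type $0$. Then $V_i$ determines
    $V_1$, and $(X_1,l)$ is independent of $X_{-\infty}^0$ given $U_1$. The
    contribution is again zero.
  \item Both letters lie in one block of type $j\ge1$, which requires
    $i\le3N_j$. Then $U_i$ is determined by the conditioning variables. So the
    contribution is at most the integral of $-\log Q(Z_i|V_i,U_i)$ over the
    event that $U_i$ has type $j$. Use stationarity and (\ref{Telescope}) with
    $\Theta=U_1$. Since the entries of $\xi_j$ are independent, the integral
    equals $3w_jH(\xi_j)/\mu=3e_j/\mu$.
  \end{itemize}
  Hence $\sum_{i\le n}\delta_i\le3\sum_je_j\min\{n,3N_j\}$, as required.

  The bounds for $D_X$ follow by the same argument with each word treated as a
  single marked letter. Then $V_i$ is empty, $D_0=0$, and $m_j$ replaces
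  $N_j$. All block entropies remain finite because $H(\pi)<\infty$.
\end{proof}

Suppose in addition that, for some $\alpha,\alpha'\in[0,1]$,
\begin{align}
  \label{Scales}
  m_j\ge2^{j-1},\qquad e_j=m_j^{-\alpha+o(1)}=N_j^{-\alpha'+o(1)} .
\end{align}
For $0\le a<\alpha$, we have $\sum_je_jm_j^a<\infty$ and
$\min\{n,m_j\}\le n^{1-a}m_j^a$, so $D_X(n)=O(n^{1-a})$. The same reasoning
applies to $N_j$ and $\alpha'$. Together with the lower bounds of Proposition
\ref{propEcho} and the inequality $\beta_Y\ge\beta_0$, this gives
\begin{align}
  \label{Outcome}
  \beta_X=1-\alpha,\qquad\beta_Y=\max\{1-\alpha',\beta_0\}.
\end{align}

\subsubsection{Stretched patterns}

Next we show that a failure of condition (\ref{Kappa}) supplies patterns that
have many letters per word and still carry enough information.

\begin{proposition}
  \label{propPattern}
  Let $\alpha\in(0,1]$ and $\kappa(1-\alpha)<c<\infty$. There are patterns
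  $\zeta$ with arbitrarily large ratio $\tau:=N(\zeta)/m(\zeta)$, and weights
  $w>0$, such that
  \[
    m(\zeta)\le\tau^{c/\alpha},\qquad w\nu_\zeta\le\pi,\qquad
    wH(\zeta)=\tau^{-c}.
  \]
\end{proposition}
\begin{proof}
  Fix $c'$ with $\kappa(1-\alpha)<c'<c$. There are arbitrarily large $t$ and
  numbers $r\in[1,t^{c'/\alpha}]$ such that $\eta(rF(rt))\ge t^{-c'}$. So
  there is a measure $\rho\le\pi$ of mass at most $rF(rt)$ with
  $\sum_x\rho(x)\iota(x)\ge t^{-c'}$.

  For $a\ge1$, let $\Gamma_a:=\{x:2^{a-1}\le\ell(x)<2^a\}$. Since
  $\sum_a1/(2a^2)<1$, we can choose $a$ and $b$ such that the set
  $A:=\Gamma_a\cap(\ell\ge rt)$ and the restriction $\rho'$ of $\rho$ to
  $\Gamma_b$ satisfy
  \begin{align}
    \label{Classes}
    \pi(A)\ge\frac{F(rt)}{2a^2},\qquad
    \sum_x\rho'(x)\iota(x)\ge\frac{t^{-c'}}{2b^2}.
  \end{align}
  Let $u$ be the mass of $\rho'$ and put $R:=\lceil r\rceil$. Let $\zeta$
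  consist of one word drawn from $\pi(\cdot|A)$, of $R$ words drawn from
  $\rho'/u$, and of $R$ coins. Then
  \[
    m(\zeta)=2R+1\le\min\{3R,5r\},\qquad
    N(\zeta)\ge\max\{rt,\,2^{a-1},\,R2^{b-1}\}.
  \]
  It follows that $t\le5\tau$, $r\le(5\tau)^{c'/\alpha}$, and
  $a,b=O(\log\tau)$. In particular, $m(\zeta)\le\tau^{c/\alpha}$ for large
  $t$.

  Put $w:=\theta u/(a^2R)$. Since $u\le\min\{1,rF(rt)\}$, the three kinds of
  entries contribute at most $2\theta\pi$, $\theta\pi$, and $\pi/8$ to the
  measure $w\nu_\zeta$. As $\theta\le1/8$, we get $w\nu_\zeta\le\pi$.

  Finally, $wH(\zeta)\ge\theta z/a^2$, where $z:=uH(\rho'/u)+u\log2$. Using
  (\ref{Classes}), $\rho'\le\pi$, and $u\le2z$, we obtain for every
  $\delta\in(0,1)$,
  \[
    \frac{(5\tau)^{-c'}}{2b^2}\le-\sum_x\rho'(x)\log\rho'(x)
    =uH(\rho'/u)+u\log\frac1u\le z+\frac{(2z)^{1-\delta}}{\delta}.
  \]
  Choose $\delta$ with $c'/(1-\delta)<c$. Then $wH(\zeta)\ge\tau^{-c}$ for
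  large $t$, and we decrease $w$ to obtain equality.
\end{proof}

\subsubsection{Attaining all pairs}

Let $(\beta_X,\beta_Y)$ satisfy (\ref{Region}). Put $\alpha:=1-\beta_X$ and
$\alpha':=1-\min\{\beta_Y,\Phi(\beta_X)\}$. Then $\alpha'\le\alpha$ and
$\beta_Y=\max\{1-\alpha',\beta_0\}$. By (\ref{Outcome}), it suffices to find
patterns and weights that satisfy (\ref{Budget}) and (\ref{Scales}).

If $\alpha'=\alpha$, let $\xi_j$ consist of $m_j=2^{j^2}$ coins and put
$w_j:=\theta\epsilon_jm_j^{-1-\alpha}$. Then $N_j=\ell(x'')m_j$ and
$e_j=\theta\epsilon_jm_j^{-\alpha}\log2$, so both conditions hold.

If $\alpha'<\alpha$, put $c:=\alpha\alpha'/(\alpha-\alpha')$. The inequality
$1-\alpha'\le\Phi(1-\alpha)$ means that $c\ge\kappa(1-\alpha)$. Apply
Proposition \ref{propPattern} with $c_j:=c+1/j$ to obtain patterns $\zeta_j$
with ratios $\tau_j\ge2^{j^3}$ and weights $w'_j$. Let $\xi_j$ consist of
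$n_j:=\lfloor\tau_j^{c_j/\alpha}/m(\zeta_j)\rfloor\ge1$ independent copies of
$\zeta_j$, and put $w_j:=\epsilon_jw'_j/(3n_j)$. Then (\ref{Budget}) holds,
and
\[
  \tfrac12\tau_j^{c_j/\alpha}\le m_j\le\tau_j^{c_j/\alpha},\qquad
  N_j=\tau_jm_j,\qquad e_j=\tfrac13\epsilon_j\tau_j^{-c_j}.
\]
Moreover, $\log(1/\epsilon_j)=O(j+\log\log\tau_j)=o(c_j\log\tau_j)$. Hence
\[
  \frac{\log(1/e_j)}{\log m_j}\to\alpha,\qquad
  \frac{\log(1/e_j)}{\log N_j}\to\frac{c}{1+c/\alpha}=\alpha',
\]
and (\ref{Scales}) holds.

If $\beta_X=0$, then $e_jm_j\le\epsilon_j$ in both cases. So $D_X$ is bounded
and the excess entropy is finite. This proves claim (ii). $\Box$

\section{Recurrence times}
\label{secRec}

A binary process can be described by the gaps between its ones. When the gaps
are independent, we have a renewal process, whose excess entropy was studied
in \cite{MC}. Our theorems compare the two descriptions when the gaps are
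arbitrarily dependent.

\begin{proposition}
  Let $(Y_i)_{i\in\ZZ}$ be a stationary ergodic binary process with
  $P_Y(Y_0=\mathbf{1})>0$. Let $(X_k)_{k\in\ZZ}$ be the distances between its
  consecutive ones under $P_Y(\cdot|Y_0=\mathbf{1})$. Then
  $\gamma_X^\pm=\gamma_Y^\pm$ almost surely, and
  \begin{align}
    \label{Recurrence}
    \beta_X\le\beta_Y\le\frac{1}{2-\beta_X}.
  \end{align}
  Every pair in $[0,1]^2$ that satisfies (\ref{Recurrence}) occurs. If the
  recurrence times have finite excess entropy, then $\beta_Y\le1/2$, and the
  value $1/2$ is attained.
\end{proposition}
\begin{proof}
  The recurrence times are stationary ergodic with mean
  $\mu=1/P_Y(Y_0=\mathbf{1})$, and $P_Y$ is their normalized transport under
  the unary code \cite[Theorem 1 and Section 5]{D24}. If they are constant,
  all exponents vanish. Otherwise, we have a dictionary as in Example
  \ref{exUnary}, so $\kappa\equiv p\ge1$. Variable $\tilde Z_n$ takes at most
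  $n+1$ values, so $\beta_0=0$ by (\ref{Internal}). Thus
  $\Phi(\beta)\le1/(2-\beta)$, with equality when $p=1$. The index $p=1$ is
  realized by $\pi(x)\propto x^{-2}\log^{-2}(x+1)$, which has a finite mean.
  The claims now follow from Theorems \ref{theoRandom} and \ref{theoExpected}.
\end{proof}

\section{Word lengths}
\label{secLen}

We conclude by expressing Theorem \ref{theoExpected} through the tail index
$p$ of the word length.

\begin{proposition}
  Let $(f,\pi)$ be a dictionary and let $P_X$ range over the stationary
  ergodic measures with marginal $\pi$.
  \begin{enumerate}
  \item Equality $\beta_X=\beta_Y$ holds for all $P_X$ if and only if all
    moments of the word length are finite.
  \item If the dictionary is Zipfian and $p>1$, the attained pairs are exactly
    those that satisfy (\ref{Zipf}).
  \item For every dictionary,
    \begin{align}
      \label{General}
      \frac{1}{1-\beta_X}\le\frac{1}{1-\beta_Y}
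      \le\frac{1}{1-\beta_X}+\frac{1}{p-1}.
    \end{align}
    For a monkey dictionary, all pairs that satisfy (\ref{General}) are
    attained.
  \end{enumerate}
\end{proposition}
\emph{Remark:} For a monkey dictionary with $p=1$, words with finite excess
entropy can thus be spelled by letters with $\beta_Y=1$.
\begin{proof}
  Only contexts without a mark contribute to $d_0(n)$. So for $s\ge1$,
  \[
    d_0(n)\le Q(l\ge n)\log(2|\YY|)\le n^{1-s}\,\EE\ell^s\,\log(2|\YY|)/\mu .
  \]
  Hence $\beta_0\le\max\{0,2-p\}$. Together with $\kappa\ge p-1$ and
  (\ref{Region}), this gives (\ref{General}). In particular,
  $\beta_X=\beta_Y$ if $p=\infty$. If $p<\infty$, then $\kappa(0)\le p$ gives
  $\Phi(0)>0$, so some $P_X$ has $\beta_X=0<\beta_Y$. This proves claim (i).

  For a Zipfian dictionary with $p>1$, H\"older's inequality gives
  $\EE[\ell\iota]<\infty$. By (\ref{Internal}),
  $D_0(n)\le H(X_1,l)=\log\mu+\EE[\ell\iota]/\mu$, where the entropy refers to
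  $Q$. So $\beta_0=0$ and $\kappa\equiv p$, which proves claim (ii).

  For a monkey dictionary, condition on the position of the mark in
  $\tilde Z_n$ or on its absence, which makes $n+1$ cases. In each case, the
  unmarked letters of $\tilde Z_n$ are fair bits independent of $V_1$. Hence
  $D_0(n)\le\log(n+1)$. So $\beta_0=0$ and $\kappa\equiv p-1$, which completes
  claim (iii).
\end{proof}

\section{Open problems}
\label{secOpen}

Theorem \ref{theoExpected} concerns the upper expected exponent only. Our
method does not reach the lower expected exponent of \cite{D15}, because the
proof of Proposition \ref{propExp} compares only upper bounds. We also do not
know whether the stretching index $\kappa(\beta)$ can really vary with
$\beta$. It is constant in all our examples.

Another restriction of Theorem \ref{theoExpected} is that words are spelled
one by one. For local self-avoiding codes, the attainable pairs of expected
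exponents should depend on the tails of the coding radii as well as on the
tail of the quasi-period. Describing them would tell how much a
context-sensitive orthography can contribute to Hilberg's law.

\begin{thebibliography}{99}

\bibitem{Hilberg} W.~Hilberg, ``Der bekannte Grenzwert der redundanzfreien
Information in Texten --- eine Fehlinterpretation der Shannonschen
Experimente?'' \emph{Frequenz}, vol.~44, pp.~243--248, 1990.

\bibitem{CF} J.~P. Crutchfield and D.~P. Feldman, ``Regularities unseen,
randomness observed: Levels of entropy convergence,'' \emph{Chaos}, vol.~13,
pp.~25--54, 2003.

\bibitem{D24} {\L}.~D\k{e}bowski, ``From letters to words and back: Invertible
coding of stationary measures,'' 2024, arXiv:2409.13600.

\bibitem{Takahira} R.~Takahira, K.~Tanaka-Ishii, and {\L}.~D\k{e}bowski,
``Entropy rate estimates for natural language --- a new extrapolation of
compressed large-scale corpora,'' \emph{Entropy}, vol.~18, p.~364, 2016.

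\bibitem{L2M} Z.~Chen, O.~Mayn\'e i Comas, Z.~Jin, D.~Luo, and
M.~Solja\v{c}i\'c, ``L$^2$M: Mutual information scaling law for long-context
language modeling,'' 2025, arXiv:2503.04725.

\bibitem{Cagnetta} F.~Cagnetta, A.~Ravent\'os, S.~Ganguli, and M.~Wyart,
``Deriving neural scaling laws from the statistics of natural language,''
2026, arXiv:2602.07488.

\bibitem{Abramov} L.~M. Abramov, ``The entropy of a derived automorphism,''
\emph{Dokl.\ Akad.\ Nauk SSSR}, vol.~128, pp.~647--650, 1959.

\bibitem{Timo} R.~Timo, K.~Blackmore, and L.~Hanlen, ``Word-valued sources: An
ergodic theorem, an AEP and the conservation of entropy,'' 2009,
arXiv:0904.3778.

\bibitem{D10} {\L}.~D\k{e}bowski, ``Variable-length coding of two-sided
asymptotically mean stationary measures,'' \emph{J.\ Theor.\ Probab.},
vol.~23, pp.~237--256, 2010.

\bibitem{D12} {\L}.~D\k{e}bowski, ``Mixing, ergodic, and nonergodic processes
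with rapidly growing information between blocks,'' \emph{IEEE Trans.\ Inform.\
Theory}, vol.~58, pp.~3392--3401, 2012.

\bibitem{D21} {\L}.~D\k{e}bowski, \emph{Information Theory Meets Power Laws:
Stochastic Processes and Language Models}. Wiley, 2021.

\bibitem{FRT} A.~J. Fesharaki, M.~Rami, and A.~Tchamkerten, ``Effective
context in transformers: An analysis of fragmentation and tokenization,''
2026, arXiv:2605.13485.

\bibitem{D15} {\L}.~D\k{e}bowski, ``Hilberg exponents: New measures of long
memory in the process,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~61,
pp.~5716--5726, 2015.

\bibitem{Kakutani} S.~Kakutani, ``Induced measure preserving
transformations,'' \emph{Proc.\ Imp.\ Acad.\ Tokyo}, vol.~19, pp.~635--641,
1943.

\bibitem{Barron} A.~R. Barron, ``Logically smooth density estimation,'' Ph.D.
dissertation, Stanford University, 1985.

\bibitem{Parry} W.~Parry, ``Finitary isomorphisms with finite expected code
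lengths,'' \emph{Bull.\ London Math.\ Soc.}, vol.~11, pp.~170--176, 1979.

\bibitem{Krieger} W.~Krieger, ``On the finitary isomorphisms of Markov shifts
that have finite expected coding time,'' \emph{Z.\ Wahrsch.\ verw.\ Gebiete},
vol.~65, pp.~323--328, 1983.

\bibitem{TC} N.~F. Travers and J.~P. Crutchfield, ``Infinite excess entropy
processes with countable-state generators,'' \emph{Entropy}, vol.~16,
pp.~1396--1413, 2014.

\bibitem{D14} {\L}.~D\k{e}bowski, ``On hidden Markov processes with infinite
excess entropy,'' \emph{J.\ Theor.\ Probab.}, vol.~27, pp.~539--551, 2014.

\bibitem{MC} S.~E. Marzen and J.~P. Crutchfield, ``Statistical signatures of
structural organization: The case of long memory in renewal processes,'' 2015,
arXiv:1512.01859.

\end{thebibliography}
\end{document}
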